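# The Incidence of Safety Compute at the AI Frontier

Claude

*Autonomous unpublished manuscript*

## Abstract

Gan (2026a) studies a lab that divides growing compute among capability research, safety research, and customers, and finds that customers should fund extra safety when finishing the frontier is valuable. That comparison starts from fixed reference shares. This paper measures from the allocation the lab would choose for itself, and lets the shares vary freely over time. It assumes that research and services have the same compute elasticity, customers can use all freed compute, safety productivity is flat, state risk does not fall with capability, and the deadline is slack. An explicit capability level $F^\dagger$, independent of the value of finishing and of the service budget, then governs the answer. If $F^\dagger>0$, every optimum takes at least a pro rata part of extra safety compute from research until a single switch, which cannot come before $F^\dagger$, and the safety share never rises. If danger continues in full after completion, the switch never comes. In Gan's baseline, research supplies at least 69 percent of extra safety compute up to capability 0.45. Without discounting, a lab facing a safety floor that lapses at completion does the opposite: it takes less than a pro rata part from research, and it can finish earlier.

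## 1 Introduction

To say who pays for safety compute, one must say what the compute would otherwise have done. Gan (2026a) takes the alternative to be a constant allocation, with 50 percent of compute in capability research, 5 percent in safety research, and 45 percent with customers. Customers are then the cheaper source when the *value of finishing*, the services gained by completing the frontier a month sooner, exceeds a threshold. But a lab that values finishing highly would already have moved compute into research. Who should pay when the alternative is the allocation the lab would choose for itself?

This paper answers that question in Gan's model. The lab maximizes discounted customer services and ignores catastrophe. The regulator minimizes cumulative hazard under a service budget and a deadline, over all measurable allocation paths. Funding is *pro rata* when research and customers each give up the same fraction of what the lab would have given them at the same date and capability. Research, unqualified, means capability research.

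Four features of Gan's lead case are kept throughout. Research and services have a common compute elasticity, customers can use all freed compute, safety productivity is flat, and state risk is nondecreasing in capability.

The first finding is a pro rata law (Proposition 2). Let $F^\dagger$ be the highest capability at which current state risk is at most safety productivity times the step and post-completion risk still ahead. Below $F^\dagger$, research pays at least pro rata at every optimum, unless the deadline binds then or later. This holds at every budget and however large the value of finishing is. Beyond $F^\dagger$ the incidence can switch once, to a final sprint that shortens exposure to state risk. If danger continues in full after completion, or all risk is step risk, then $F^\dagger=1$ and there is no sprint. In Gan's baseline $F^\dagger>0.45$, a level the reference path reaches after 14.5 of its 18 months.

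The second finding concerns timing (Proposition 3). From any date at which capability is below $F^\dagger$ and the deadline stays slack, the optimal safety share never rises. Gan proves that the ratio of safety to customer compute falls on interior intervals, with square-root learning, and notes that this does not restrict the safety share itself. The result here needs only an increasing learning function, and it holds through pauses and at the safety floor.

The third finding concerns mandates that fix the safety share and leave the rest to the lab (Propositions 4 and 5). Without discounting, the incidence has a closed form. A floor with a calendar expiry is funded pro rata, and a floor tied to research compute is funded entirely by research. A floor that lapses at completion falls more than pro rata on customers, because finishing releases the lab from it. A nonincreasing floor of that last kind can be replaced by a dated floor that buys the same knowledge, delivers at least as many services, and brings no capability sooner. This replacement also works with discounting, when the lab's responses exist and the original one is unique.

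The closest work is Gan (2026a), whose funding condition compares marginal changes in constant shares and whose time-varying rules are computed within restricted classes. Gan (2026b) studies risk ceilings and deadlines in the same technology. Gan (2026c) gives racing labs private objectives, with constant shares and no customer services in the payoff. Fudenberg and Koh (2026) study racing against an exogenous safety threshold, and Jensen, Emery-Xu, and Trager (2023) study the split between safety and performance. Erdil (2024) and Qiu et al. (2026) study the split between training and inference without safety research. None of these signs the incidence of optimal safety compute against a lab's own dynamic choice.

Several ingredients are borrowed. The lab's undiscounted allocation is an instance of Ramsey's (1928) saving rule, with the finished frontier as bliss. The allocation at given shadow values is Gan's (2026a, Proposition B.1), with Hölder's inequality replacing Cauchy–Schwarz. The formula for $F^\dagger$ weighs learning against exposure, like the pause conditions that Gan (2026b) traces to Binder and Bostrom. The sprint reflects Trammell and Aschenbrenner's (2026) point that speed can reduce state risk. The response to a lapsing floor resembles the green paradox (Sinn 2008); Laufer, Kleinberg, and Heidari (2025) find a different way for AI safety standards to backfire. The new steps are a law of motion for the value of non-safety compute and a comparison principle for it (Lemmas 1 and 2).

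## 2 The allocation problem

### 2.1 Capability, knowledge, and risk

Time $t$ is in months, and installed compute is $K(t)=e^{Gt}$ with $G>0$. A policy assigns measurable shares $x\ge0$ to research, $s\ge s_0$ to safety, and $i\ge0$ to customers, with $x+s+i=1$. Here $0<s_0<1$. Write $n=1-s_0$, and call $s-s_0$ *extra safety compute*.

Capability $F$ and safety knowledge $S$ start at zero. They and the hazard rate $\lambda$ satisfy
$$\dot F=\phi(F)(xK)^\varepsilon,\qquad \dot S=\sigma y(s),\qquad \lambda=[h(F)+k(F)\dot F]e^{-S}.\tag{1}$$
State risk $h$ is incurred per month, and step risk $k$ per unit of capability gained.

A policy also names its completion date $T$, with $F(T)=1$. It may wait at the endpoint before completing, which is the limit of waiting just below it. After $T$, safety returns to $s_0$ and a fraction $\xi\in[0,1]$ of state risk continues. Cumulative hazard is
$$H=\int_0^T\lambda\,dt+\frac{\xi h(1)}{\sigma}e^{-S(T)},$$
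and the probability of catastrophe is $1-e^{-H}$.

Assume $0<\varepsilon<1$ and $\sigma>0$. The functions $\phi>0$, $h\ge0$, and $k\ge0$ are continuously differentiable, with $h'\ge0$ and $h+k>0$. The function $y$ is continuously differentiable and strictly increasing on $[s_0,1]$, with $y(s_0)=1$.

### 2.2 Services and the two objectives

Before completion, the discounted service flow is
$$e^{-rt}(e^{\mu F}iK)^\varepsilon=e^{\kappa t}q(F)\,i^\varepsilon,\qquad q(F)=e^{\varepsilon\mu F},\quad \gamma=\varepsilon G,\quad \kappa=\gamma-r,$$
where $\mu>0$ and $0\le r<\gamma$. The exponent is the same as in research.

After completion the flow is $e^{\kappa t}\bar q\,n^\varepsilon$, with $\bar q\ge q(1)$. This flow is the value of finishing. Gan's full redeployment is $\bar q=q(1)$, and a larger $\bar q$ makes finishing still more valuable.

Over any horizon that covers completion, total services are a constant minus the *shortfall*
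$$D=\int_0^Te^{\kappa t}\big[\bar q\,n^\varepsilon-q(F)\,i^\varepsilon\big]dt.\tag{2}$$
The lab minimizes $D$.

The regulator's commitments refer to a reference path with constant shares $(x_0,s_0,i_0)$, arrival dates $t_0(F)$, and shortfall $D_0$. Given a budget $B\ge0$ and a permitted delay $L>0$, the regulator solves
$$\min H\quad\text{subject to}\quad D\le D_0+B,\qquad t\le t_0(F(t))+L\ \text{ for all }t\le T.\tag{3}$$
This is Gan's planning problem with the safety floor of that paper's scenario. The scenario's other bounds, in particular $x\le x_0$, are not imposed.

An optimum exists when $y$ is concave. If $\bar q>q(1)$, or if $\xi=0<h(1)$, the deadline is slack at every optimum once $L$ is large enough (Lemma B.1).

### 2.3 The baseline

Numerical statements use Gan's scenario, which rests on risk judgments and not on estimates. It sets $\varepsilon=1/2$, $G=\log2/6$, $r=0.0025$, $\mu=\log10$, $\sigma=0.086116$, $\xi=0$, and $\bar q=q(1)$. The reference shares are $(0.50,0.05,0.45)$, and the reference finishes in 18 months. Learning is $y(s)=\psi+(1-\psi)\sqrt{s/s_0}$ with $\psi=1/2$. Appendix A gives $\phi$, $h$, and $k$. The scenario satisfies all the assumptions above.

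## 3 What the lab would choose

The lab's choice is described by one shadow value. Put $p=1/(1-\varepsilon)$, and let $f=x/(x+i)$ be research's fraction of non-safety compute.

*Step 1: the split.* At given shadow prices, research and customers together are worth an amount proportional to $v(1-s)^\varepsilon$, for some $v\ge q(F)$. Call $v$ the *value of non-safety compute*. The best split is
$$f=1-\big(q(F)/v\big)^p.\tag{4}$$

*Step 2: its motion.* As capability rises, serving customers is worth more and further research is worth less. In $v$ these changes cancel, and only discounting remains: $\dot v=rfv$.

*Step 3: its end value.* The lab chooses when to finish, which gives $v(T)=\bar q$.

**Proposition 1 (The lab's allocation).** *From every state $(t,F)$ with $F<1$, the lab has a unique optimal policy, apart from null sets of dates and waiting at the endpoint. It keeps $s=s_0$ and satisfies (4), $\dot v=rfv$, and $v(T)=\bar q$. With $Q=q^p$,*
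$$\frac{x(t)}{i(t)}=\frac1{Q(F(t))}\left[\int_t^Te^{-pr(\tau-t)}\,dQ(F(\tau))+e^{-pr(T-t)}\big(\bar q^{\,p}-Q(1)\big)\right].\tag{5}$$
*If $r=0$, the customer share is $n\,(q(F)/\bar q)^p$.*

Appendix B.2 gives the proof.

Write $x_P$, $i_P$, $f_P$, and $v_P$ for the lab's initial choices and shadow value at $(t,F)$. These *private* values are the benchmark from here on.

When $\varepsilon=1/2$, $Q=e^{\mu F}$ is model quality. So the lab's ratio of research to customer compute equals the discounted quality gain still to come, divided by current quality. In the baseline with $r=0$, customers receive $0.95\cdot10^{F-1}$, and research falls from 85.5 percent of compute to zero.

## 4 Who should pay, measured from the lab's choice

Let $\pi=(1-s)/n$ be the fraction of non-safety compute that a policy retains. Research *pays at least pro rata* at a date if
$$\frac{x}{x_P(t,F)}\ \le\ \pi\ \le\ \frac{i}{i_P(t,F)}.\tag{6}$$
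The two inequalities are equivalent, and each says $f\le f_P$. They give $x_P-x\ge f_P\,(s-s_0)$: research supplies at least the fraction $f_P$ of extra safety compute. When (6) fails, research pays less than pro rata.

Define *net exposure* and its break-even level by
$$\Delta(F)=h(F)-\xi h(1)-\sigma\int_F^1k(\zeta)\,d\zeta,\qquad F^\dagger=\max\{F\in[0,1]:\Delta(F)\le0\},\tag{7}$$
with $F^\dagger=0$ if the set is empty. The first term of $\Delta$ is the exposure that a moment's delay adds. The others are the post-completion and step risk that the delay's learning removes. The function $\Delta$ is nondecreasing.

Call $[t_1,T]$ a *free stretch* of an optimal policy if $F(t_1)<F^\dagger$ and the deadline holds strictly at every date in it. If $F^\dagger>0$ and the deadline never binds, the whole takeoff period is a free stretch. Three steps determine who pays on it.

*Step 1: the regulator's value of non-safety compute.* The cancellation of Section 3 survives whatever safety receives. Hazard adds one nonnegative term.

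**Lemma 1 (The law of motion).** *If an optimal policy has a free stretch, the budget binds. On the stretch there are a constant $\beta\ge0$ and an absolutely continuous $v\ge q(F)$ such that, almost everywhere, $s<1$, (4) holds, and*
$$\dot v=rfv+g,\qquad g=\beta\,\frac{e^{-\kappa t-S}\,[h'(F)+k(F)\dot S]\,\dot F}{(1-s)^\varepsilon}\ \ge0.\tag{8}$$
*At every date $t$ in the stretch,*
$$v(T)-\int_t^Tg\,d\tau\ \le\ \bar q+\beta n^{-\varepsilon}e^{-\kappa T-S(T)}\Delta(F(t)).\tag{9}$$
*If $\xi=0$, (9) is an equality at $t=T$. If $\beta=0$, then $s=s_0$.*

The constant $\beta$ is the price of hazard in services.

*Step 2: comparison with the lab.* By (4), research pays less than pro rata exactly when $v>v_P$. With discounting, $v_P$ depends on the lab's whole remaining path, which differs from the regulator's. The next lemma handles that difference.

**Lemma 2 (Comparison).** *Let $(F,v)$ be absolutely continuous on $[t_2,T]$, with $F$ nondecreasing, $F(T)=1$, and $v\ge q(F)$. Define $f$ by (4), and suppose that almost everywhere*
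$$\dot F\le\phi(F)(nfK)^\varepsilon,\qquad \dot v=rfv+g,\qquad g\ge0.\tag{10}$$
*If $F(t_2)<1$ and $v(t_2)>v_P(t_2,F(t_2))$, then*

*(a) $v(T)-\int_{t_2}^Tg\,d\tau>\bar q$;*

*(b) $v(t)>v_P(t,F(t))$ at every later date with $F(t)<1$.*

*Step 3: combine.* If research pays less than pro rata at $t$, Lemma 2 puts the left side of (9) above $\bar q$. Then $\bar q$ cancels and leaves $\Delta(F(t))>0$.

**Proposition 2 (The pro rata law).** *Let $[t_1,T]$ be a free stretch of any optimum of (3).*

*(a) There is a date $t^\ast\in(t_1,T]$ with $F(t^\ast)\ge F^\dagger$ such that, at almost every date of the stretch with $F<1$, research pays at least pro rata if $t<t^\ast$ and less than pro rata if $t>t^\ast$.*

*(b) If $\xi=1$ or $h\equiv0$, then $F^\dagger=1$, and research pays at least pro rata all the way to the endpoint.*

*(c) If $\xi=0<h(1)$ and the policy on the stretch differs from the lab's own, then $F(t^\ast)<1$.*

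Appendices B.1 to B.3 prove the lemmas and the proposition.

So there are only two reasons for customers to pay more than pro rata. Either a deadline binds now or later, or net exposure has turned positive. The value of finishing can move the benchmark and the switch date, but it does not enter $F^\dagger$. With $h$, $k$, $\sigma$, and $\xi$ held fixed, neither do the budget, the discount rate, compute growth, research productivity, or the returns to safety compute.

The undiscounted case shows why. Let $D_P$ be the lab's least shortfall. When $r=0$, every policy satisfies
$$D\ \ge\ D_P+\bar q\int_0^Te^{\gamma t}\big[n^\varepsilon-(1-s)^\varepsilon\big]dt,\tag{11}$$
with equality under pro rata funding (Appendix B.4). A higher $\bar q$ raises the price of safety compute from both sources alike, because the lab has already equated their marginal values. Any departure from pro rata funding must be justified by hazard.

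Without such a reason, (6) holds with equality. Take $r=0$, $\bar q=q(1)$, constant $h$, $k=0$, and $\xi=1$. Then $g=0$, and (9) forces $v\equiv\bar q=v_P$ on any free stretch.

**Corollary 1 (The baseline).** *In the baseline, $F^\dagger>0.45$. Take any budget and any optimum at which the deadline never binds. At almost every date with $F\le0.45$,*
$$x_P-x\ \ge\ 0.69\,(s-s_0).$$
*The incidence switches exactly once, at a capability strictly between $0.45$ and $1$.*

Appendix A gives the calculation.

This does not contradict Gan's threshold, which measures from a different allocation. The reference gives customers 45 percent of compute at the start, where the lab would give them about 10 percent. Much of the early customer funding in Gan's rules therefore draws on compute that the lab would have put into research.

The numbers also suggest that the cap $x\le x_0$ shapes those rules. With $r=0$, the lab's research share falls through 50 percent at $F\approx0.68$. At the baseline budget under full redeployment, Gan's best twelve-segment rule stays at the cap until $F=0.7$.

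## 5 How the safety share should change over time

Lemma 1 also settles timing, in two steps.

*Step 1: safety is worth less over time.* A unit of knowledge is worth the hazard still ahead, which falls.

*Step 2: its alternative is worth more.* Safety competes with research and customers jointly. Their joint value is proportional to $e^{\kappa t}v$, which rises by (8).

**Proposition 3 (The safety share never rises).** *On a free stretch, $s$ is nonincreasing outside a null set of dates. If $\varepsilon=1/2$ and $y(s)=\psi+(1-\psi)\sqrt{s/s_0}$ with $0\le\psi<1$, then almost everywhere that $s>s_0$,*
$$\frac d{dt}\log\frac s{1-s}\le-2\kappa .$$

Appendix B.3 gives the proof.

In the baseline the odds $s/(1-s)$ halve at least every 6.3 months of a free stretch, until safety reaches its floor. The result also restricts pauses. If research stops partway through a free stretch, the safety share does not rise when it stops, so the released share goes to customers.

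## 6 Who pays under a mandate

A regulator may fix safety compute and leave the split of the remainder to the lab. Three forms of mandate are natural.

- A *milestone floor* requires $s\ge\bar s(F)$ and lapses at completion.
- A *dated floor* requires $s\ge\tilde s(t)$ until a fixed expiry date, whether or not the lab has finished. Until then, a finished frontier provides $e^{\kappa t}\bar q(1-\tilde s(t))^\varepsilon$.
- A *research-linked floor* requires $s\ge s_0+\rho(F)x$.

The functions are measurable, $\bar s$ and $\tilde s$ are at least $s_0$ and bounded away from one, and $\rho\ge0$ is bounded. The lab maximizes services under the mandate and completes on reaching the endpoint.

**Proposition 4 (The incidence of three mandates).** *Let $r=0$. Under each mandate the lab has a unique best response, up to null sets. It meets the mandate with equality and gives customers the share below, where $\pi=(1-s)/n$.*

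| Mandate | Customer share | Research pays |
|---|---|---|
| Milestone floor | $\pi^p\,i_P$ | less than pro rata wherever $s>s_0$ |
| Dated floor | $\pi\,i_P$ | exactly pro rata |
| Research-linked floor | $i_P$ | everything |

*Where a milestone floor exceeds $s_0$, it raises the research share above $x_P$ exactly when $i_P/n>(1-\pi)/(1-\pi^p)$.*

Appendix B.4 gives the proof.

A milestone floor adds a reward for finishing, since completion ends the obligation. Its incidence is opposite to the one Proposition 2 requires below $F^\dagger$.

The effect can outweigh the compute diverted. Take the baseline with $r=0$, and raise the floor from 5 to 14.77 percent until completion. That is the safety share of Gan's best constant rule under full redeployment at the baseline budget. The lab's research share rises at every capability above 0.73, and completion moves *forward*, from month 16.98 to month 16.87. The same safety schedule, written as a dated floor, moves completion back to month 17.53.

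The advantage of dating extends to discounting. Proposition 3 makes nonincreasing floors the relevant ones.

**Proposition 5 (Dating a floor).** *Let $\bar s$ be a nonincreasing milestone floor, and let $F_m$ be a best response to it, finishing at $T_m$. Suppose that this best response is unique, or that $\bar s$ is strictly decreasing. Impose instead the dated floor $\tilde s(t)=\bar s(F_m(t))$, expiring at $T_m$. Every best response $F_d$ to the dated floor has the following properties.*

*(a) It yields the same knowledge at every date and at least as many services.*

*(b) $F_d(t)\le F_m(t)$ for all $t$.*

*(c) Hazard accumulated by any date $t\le T_m$ is no higher. If $\xi=1$ or $h\equiv0$, total hazard $H$ is no higher.*

Appendix B.4 gives the proof.

The replacement requires no knowledge of the hazard functions or the safety technology. When danger ends at completion, total hazard is not ranked, because the haste that a milestone floor induces also shortens exposure.

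## 7 Implementation and limits

The results favor writing a safety floor in calendar time or tying it to research compute, at least when danger outlasts the takeoff period. The call by Bengio et al. (2024) for a safety share of R&D budgets resembles the research-linked form. The undiscounted model predicts that a lab under a lapsing floor cuts inference proportionally more than research, and that near the end it may expand research.

The analysis has five limits. First, the cancellation behind Lemma 1 uses the common elasticity. Gan shows that the curvature of service value matters, and unequal elasticities are not covered here. Second, a binding cap on what customers can use is excluded, as are rising safety productivity, knowledge loss, and capability spillovers. Third, the benchmark lab maximizes services and has no rival. Fourth, Lemma B.1 makes the deadline slack for large $L$ only. Gan reports it slack at $L=12$ for the computed rules, but that is not proved here for the unrestricted optimum. Fifth, the results sign and bound incidence; they do not compute the optimal probability of catastrophe.

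## 8 Conclusion

Measured from the lab's own choice, a valuable finish is not by itself a reason for customers to fund safety. In the environment studied here, research pays at least pro rata until net exposure turns positive, unless a deadline intervenes. Along the same stretch the safety share never rises, and the incidence switches at most once. An undiscounting lab under a floor that ends at completion shifts the burden the other way. Giving the floor an expiry date removes that incentive.

## Appendix A. Baseline calculations

In Gan's scenario $\phi(F)=\phi_0 10^F$. The reference dates $t_0$ and pace $u_0$ satisfy
$$e^{\gamma t_0(F)}=1+z(F),\qquad z(F)=2.03159\,(1-10^{-F}),\qquad u_0(F)=0.012348\cdot10^F[1+z(F)].$$
Step risk $k(F)$ is a positive constant times $9^Fe^{\sigma t_0(F)}$, and $h=ku_0$.

**The break-even level.** For $\zeta\ge F$ we have $k(\zeta)\ge9^{\zeta-F}k(F)$. So
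$$\frac{\Delta(F)}{k(F)}\le u_0(F)-\sigma\,\frac{9^{1-F}-1}{\log9}.$$
At $F=0.45$, $1+z=2.3108$ and $t_0=14.50$, and the right side is $0.0804-0.0920<0$. Hence $F^\dagger>0.45$.

**Completion dates.** Along any path with $x>0$, (1) gives $d(e^{\gamma t})=\sqrt{x_0/x}\,dz$. With $r=0$ and a constant milestone floor, Proposition 4 gives $x=n\pi(1-\pi10^{F-1})$. Substituting $\omega=10^{-F}$,
$$e^{\gamma T}-1=\frac{1.47387}{\sqrt\pi}\Big[\sqrt{\omega(\omega-a)}+a\log\big(\sqrt\omega+\sqrt{\omega-a}\big)\Big]_{\omega=0.1}^{1},\qquad a=0.1\pi.\tag{A.1}$$
This equals $1.6662$ at $\pi=1$ and $1.6501$ at $\pi=0.8523/0.95$, giving $T=16.98$ and $T=16.87$. Under the matching dated floor, $\int\sqrt{\pi(t)}\,d(e^{\gamma t})=1.6662$. So $e^{\gamma T}=2.6501+1.6662-0.94718\times1.6501$, and $T=17.53$.

*Proof of Corollary 1.* Let the lab need $\ell$ more months from a state with $t\ge0$. By (5), its fraction satisfies $f\ge e^{-2r\ell}(1-10^{F-1})$ along the way. Comparing with (A.1) at $\pi=1$ gives $(e^{\gamma\ell}-1)e^{-r\ell}\le1.667$. The left side is increasing in $\ell$ and equals $1.748$ at $\ell=18$, so $\ell<18$.

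For $F\le0.45$, (5) now gives $x_P/i_P\ge e^{-0.09}(10^{0.55}-1)>2.32$. So $f_P>0.69$, and Proposition 2(a) gives the inequality.

The reference violates (5), so the lab's own path has $D<D_0$. The budget binds at the optimum by Lemma 1, so the optimum is not the lab's path. Proposition 2(c) applies. ∎

## Appendix B. Proofs

Two standard theorems are used.

The *maximum principle* (Clarke 2013, Chapter 22) applies to measurable controls in a compact set, with data that are continuous in the control and continuously differentiable in the state and date. A policy that is optimal among those with nearby paths and end dates has multipliers and absolutely continuous costates, not all zero. They satisfy the adjoint, transversality, and complementary slackness conditions, and the control maximizes the Hamiltonian almost everywhere. If $T$ is free and does not enter the terminal data, the maximized Hamiltonian is zero at $T$.

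*Filippov's theorem* (Cesari 1983, Chapter 9) gives an optimum for a feasible problem with continuous data, closed constraints, bounded dates and states, and compact convex sets of attainable velocities.

We also use Hölder's inequality in the following form. If $v\ge q>0$ and $x+i\le N$, then
$$(v^p-q^p)^{1/p}x^\varepsilon+q\,i^\varepsilon\le vN^\varepsilon,\tag{B.1}$$
with equality exactly when $i=N(q/v)^p$ and $x=N-i$.

### B.1 The law of motion

*Proof of Lemma 1.* The deadline is strict on $[t_1,T]$. So the policy there is locally optimal for the problem that starts from the state at $t_1$, has the remaining budget, and has no deadline. Let $\chi\in\{0,1\}$ be the multiplier on hazard and $\nu\ge0$ the multiplier on the budget. With costates $P$ and $A$, the Hamiltonian is
$$\mathcal H=P\dot F+A\dot S-\chi\lambda+\nu e^{\kappa t}(q\,i^\varepsilon-\bar q\,n^\varepsilon).$$
The adjoint and transversality conditions give
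$$A(t)=\chi\Big[\int_t^T\lambda\,d\tau+\frac{\xi h(1)}\sigma e^{-S(T)}\Big],$$
$$\dot P=-(P-\chi ke^{-S})\phi'(xK)^\varepsilon-\nu e^{\kappa t}q'i^\varepsilon+\chi(h'+k'\dot F)e^{-S}.$$
Put $w=(P-\chi ke^{-S})\phi\,e^{rt}$. When $w$ is differentiated, the terms in $\phi'$ and $k'$ cancel:
$$\dot w=rw-\nu\phi e^{\gamma t}q'i^\varepsilon+\chi\phi e^{rt-S}(h'+k\dot S).\tag{B.2}$$
In terms of $w$,
$$\mathcal H=e^{\kappa t}\big[wx^\varepsilon+\nu q\,i^\varepsilon-\nu\bar q\,n^\varepsilon\big]+A\sigma y(s)-\chi he^{-S}.$$

*The split.* Let $w_+=\max\{w,0\}$ and $V=(w_+^p+(\nu q)^p)^{1/p}$. Let $f=(w_+/V)^p$, with $f=0$ when $V=0$. For given $s$, the maximum of $wx^\varepsilon+\nu qi^\varepsilon$ is $V(1-s)^\varepsilon$. So $s$ maximizes
$$e^{\kappa t}V(1-s)^\varepsilon+A\sigma y(s)\quad\text{on }[s_0,1].\tag{B.3}$$
If $\nu>0$, the unique maximizing split is $x=f(1-s)$ and $i=(1-f)(1-s)$.

*The cancellation.* For $\nu>0$, the partial derivatives of $V$ in $w$ and $\nu q$ are $f^\varepsilon$ and $(1-f)^\varepsilon$. So
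$$\dot V=f^\varepsilon\dot w+(1-f)^\varepsilon\nu q'\dot F.$$
Now $f^\varepsilon w=fV$. Also $f^\varepsilon\phi e^{\gamma t}i^\varepsilon=(1-f)^\varepsilon\dot F$, because $fi=(1-f)x$. Inserting (B.2), the two terms in $q'$ cancel:
$$\dot V=rfV+\Gamma,\qquad \Gamma=\chi f^\varepsilon\phi e^{rt-S}(h'+k\dot S)\ge0.\tag{B.4}$$
For $\nu=0$ we have $V=w_+$, and (B.4) follows directly from (B.2).

*The end value.* The maximized Hamiltonian vanishes at $T$, and $A(T)\sigma=\chi\xi h(1)e^{-S(T)}$. Evaluating (B.3) at $s_0$ gives
$$V(T)\le\nu\bar q+\chi n^{-\varepsilon}e^{-\kappa T-S(T)}(1-\xi)h(1).\tag{B.5}$$
If $\xi=0$, then $A(T)=0$, so $s_0$ is a maximizer and (B.5) is an equality.

Suppose $\chi=\nu=0$. Then $A\equiv0$, and $w$ is nonzero with constant sign by nontriviality and (B.2). By (B.5) it is negative. So $x=0$ throughout, which contradicts $F(t_1)<1=F(T)$.

In the remaining cases, $x\le nf$ almost everywhere. This is clear for $\nu>0$. For $\nu=0$ and $\chi=1$, it is clear where $w>0$ or $F=1$. Where $w\le0$ and $F<1$, we have $A>0$, so $s=1$ and $x=0$.

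Using $x\le nf$, $\dot S\ge\sigma$, and the fact that $\kappa t+S$ is increasing,
$$\Gamma\ge\chi n^{-\varepsilon}e^{-\kappa T-S(T)}(h'+\sigma k)\dot F.$$
Integrate from $t$ to $T$ and subtract from (B.5):
$$V(T)-\int_t^T\Gamma\,d\tau\le\nu\bar q+\chi n^{-\varepsilon}e^{-\kappa T-S(T)}\Delta(F(t)).\tag{B.6}$$

*The budget multiplier.* Suppose $\nu=0$. By (B.4), $V(t)$ is at most the left side of (B.6). So $V=0$, and hence $x=0$, almost everywhere that $F\le F^\dagger$. Capability could then never rise from $F(t_1)$ to $F^\dagger$, a contradiction. Thus $\nu>0$ and the budget binds.

Put $v=V/\nu$, $\beta=\chi/\nu$, and $g=\Gamma/\nu$. The slope of (B.3) tends to $-\infty$ as $s\to1$, so $s<1$. Since $\dot F=\phi e^{\gamma t}f^\varepsilon(1-s)^\varepsilon$, (B.4) becomes (8), and (B.6) becomes (9). If $\beta=0$, then $A\equiv0$ and (B.3) gives $s=s_0$. ∎

### B.2 The lab's allocation and the comparison

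Call $(F^0,v^0)$ a *private path* if it satisfies (10) with equality and $g=0$, has $v^0\ge q(F^0)$, and first reaches $F^0=1$ at a finite date $T^0$ with $v^0(T^0)=\bar q$.

Whenever (4) holds and $\dot v=rfv$, the quantity $X=v^p-Q(F)$ satisfies $\dot X=prX-\frac d{dt}Q(F)$. So
$$X(t)=e^{-pr(T-t)}X(T)+\int_t^Te^{-pr(\tau-t)}dQ(F(\tau)),\qquad \frac f{1-f}=\frac X{Q(F)}.\tag{B.7}$$
On a private path this gives (5), and $f^0>0$ before $T^0$. So before $T^0$ the derivative of $F^0$ is positive and continuous, and so is that of $v^0$ when $r>0$.

**The lab has an optimum, and every optimum is a private path.** Start at $(t_1,F_1)$ with $F_1<1$. The integrand of (2) is nonnegative, so we may stop every policy on first arrival at the endpoint.

First impose $T\le\bar T$, with $\bar T$ large enough for feasibility. With free disposal of services, the attainable $(\dot F,\dot D)$ form a compact convex set, so Filippov's theorem gives an optimum. Apply the maximum principle with its end date held fixed. The calculations leading to (B.2)–(B.4) hold with $\chi=0$ and $A\equiv0$, where $\nu\in\{0,1\}$ now multiplies the objective.

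If $\nu=0$, then $w$ is nonzero with constant sign. It must be positive, so $x=n$. If $\nu=1$, then $s=s_0$, and (B.7) with $X(T)\ge0$ gives
$$f\ge e^{-pr(T-t)}\big[1-Q(F)/Q(1)\big].$$
In both cases, during the last $\min\{1,T-t_1\}$ months,
$$\dot F\ge c\,e^{\gamma T}(1-F)^\varepsilon,$$
where $c>0$ depends only on the primitives. Since $\int_0^1(1-F)^{-\varepsilon}dF=p$,
$$\min\{1,T-t_1\}\le(p/c)\,e^{-\gamma T}.\tag{B.8}$$
This bounds $T$ independently of $\bar T$. So the problem without $\bar T$ has an optimum, and every optimum satisfies (B.8).

At any such optimum $T$ is free, so $V(T)=\nu\bar q$. This rules out $\nu=0$, where $V=w>0$. Hence the optimum is a private path.

**A comparison claim.** Let $r>0$, and let $(F,v)$ satisfy the conditions of Lemma 2 through (10). Say that it *outbids* a private path at date $t$ if some date $\theta\ge t$ on that path has
$$F^0(\theta)>F(t)\quad\text{and}\quad v^0(\theta)\le v(t).$$
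Put $\hat v(t)=v(t)-\int_{t_2}^tg\,d\tau$. Then $\hat v\le v$, and $\hat v$ has derivative $rfv\ge0$.

*Claim. If $(F,v)$ outbids a private path at $t_2$, then $\hat v(T)>\bar q$, and it outbids that path at every later date with $\hat v<\bar q$.*

Suppose first that $\hat v\ge\bar q$ at some date with $F<1$. Just after that date $v>q(F)$, so $f>0$ and $\hat v$ rises strictly. Then $\hat v(T)>\bar q$. This settles the case $v(t_2)\ge\bar q$.

Otherwise let $\bar t=\sup\{t\le T:\hat v(t)<\bar q\}$. On $[t_2,\bar t)$ define $\theta(t)$ by $v^0(\theta(t))=\hat v(t)$. This function is locally absolutely continuous. By outbidding, $\theta(t_2)\ge t_2$ and $F^0(\theta(t_2))>F(t_2)$.

Let $Z(F)=\int_0^Fd\zeta/\phi(\zeta)$, and consider the gap $Z(F^0(\theta(t)))-Z(F(t))$, which is positive at $t_2$. For as long as it stays positive, $q(F)\le q(F^0(\theta))$ and $v\ge v^0(\theta)$, so $f\ge f^0(\theta)$. Therefore
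$$\dot\theta=\frac{fv}{f^0v^0}\ge\frac f{f^0}\ge1,$$
which keeps $\theta\ge t$. It follows that
$$\frac d{dt}Z(F^0(\theta))=\dot\theta\,\big(nf^0K(\theta)\big)^\varepsilon\ge\Big(\frac f{f^0}\Big)^{\varepsilon}\big(nf^0K(t)\big)^\varepsilon=\big(nfK(t)\big)^\varepsilon\ge\frac d{dt}Z(F).$$
So the gap never falls, and outbidding persists on $[t_2,\bar t)$. It also follows that $F(\bar t)<1$. Hence $\bar t<T$ and $\hat v(\bar t)=\bar q$, and the first case gives $\hat v(T)>\bar q$. This proves the claim.

In particular, no private path outbids another, since it has $g=0$ and ends at $\bar q$.

*Proof of Proposition 1.* Only uniqueness remains. Take two private paths from the same state. If $r=0$, both have $v\equiv\bar q$, which also gives the stated customer share. If $r>0$ and one had the higher initial $v$, it would outbid the other, with $\theta$ slightly after the initial date. So their initial values agree. The differential equations are locally Lipschitz where $f>0$, so the paths coincide. ∎

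*Proof of Lemma 2.* If $r=0$, then $v_P\equiv\bar q$, the function $v-\int g$ is constant, and $v$ is nondecreasing. Both parts follow.

Let $r>0$. At $t_2$, $(F,v)$ outbids the private path from $(t_2,F(t_2))$, with $\theta$ slightly after $t_2$. The claim gives (a).

For (b), take a later $t$ with $F(t)<1$. If $\hat v(t)\ge\bar q$, then $v(t)\ge\bar q>v_P(t,F(t))$. Otherwise $(F,v)$ still outbids at $t$. If $v_P(t,F(t))\ge v(t)$, the private path from $(t,F(t))$ would outbid as well, which is impossible. ∎

### B.3 Incidence and timing

*Proof of Proposition 2.* By Lemma 1 and $x=f(1-s)\le nf$, the optimum satisfies (10). Let $\mathcal T$ be the set of dates in the stretch with $F<1$ and $v>v_P$. Up to a null set, these are the dates at which research pays less than pro rata.

(a) By Lemma 2(b), if $\mathcal T$ contains a date, it contains every later date with $F<1$. Let $t^\ast=\inf\mathcal T$, with $t^\ast=T$ if $\mathcal T$ is empty. For $t\in\mathcal T$, Lemma 2(a) and (9) give $\beta\Delta(F(t))>0$, so $F(t)>F^\dagger$. By continuity $F(t^\ast)\ge F^\dagger>F(t_1)$.

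(b) In either case $\Delta(1)=(1-\xi)h(1)=0$.

(c) Waiting at the endpoint adds hazard and saves no services, so $T$ is the date of first arrival. If $\beta=0$, Lemma 1 gives $s=s_0$, $g=0$, and $v(T)=\bar q$. The policy would then be a private path, which is excluded. So $\beta>0$, and equality in (9) at $T$ gives $v(T)>\bar q$. Since $v_P\le\bar q$ everywhere, $\mathcal T$ contains all dates just before $T$. ∎

*Proof of Proposition 3.* By (B.3), at almost every date $s$ maximizes $(1-s)^\varepsilon+R(t)y(s)$, where
$$R=\frac{A\sigma}{\nu v\,e^{\kappa t}}.$$
Here $A$ is nonincreasing, $v$ is nondecreasing, and $\kappa>0$. So $R$ is nonincreasing, and strictly decreasing while positive.

For two such dates $t<\tau$, adding the two optimality inequalities gives
$$[R(t)-R(\tau)]\,[y(s(t))-y(s(\tau))]\ge0.$$
If $R(t)>R(\tau)$, then $s(t)\ge s(\tau)$. Otherwise both values of $R$ are zero and both shares equal $s_0$.

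In the square-root case, the first-order condition at $s>s_0$ is $s/(1-s)=R^2(1-\psi)^2/s_0$. The bound follows from $d\log R/dt\le-\kappa$. ∎

### B.4 Mandates

*Proof of Proposition 4.* With $r=0$ we have $\kappa=\gamma$ and $e^{\gamma t}x^\varepsilon dt=dF/\phi$. In each case (B.1) gives a lower bound on lost services that does not depend on the policy.

*Milestone floor.* Put $\pi(F)=(1-\bar s(F))/n$. Apply (B.1) with $N=n\pi$ and $v=\bar q\pi^{-\varepsilon}$, so that $vN^\varepsilon=\bar qn^\varepsilon$. Then
$$D\ge\int_0^1(v^p-q^p)^{1/p}\,\frac{dF}\phi.$$
Equality holds exactly when the floor binds and $i=n\pi(q/v)^p=\pi^{1+\varepsilon p}i_P=\pi^pi_P$.

*Dated floor.* Put $N(t)=1-\tilde s(t)$. Services are a constant minus $\int_0^Te^{\gamma t}(\bar qN^\varepsilon-qi^\varepsilon)dt$. By (B.1) with $v=\bar q$, this integral is at least
$$\int_0^1(\bar q^{\,p}-q^p)^{1/p}\,\frac{dF}\phi=D_P.$$
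Equality holds exactly when the floor binds and $i=N(q/\bar q)^p=\pi i_P$. The same inequality with $N=1-s(t)$ gives (11).

*Research-linked floor.* The constraint is $(1+\rho)x+i\le n$. Apply (B.1) to $(1+\rho)x$ and $i$, with $N=n$ and $v=\bar q$. Then
$$D\ge\int_0^1(1+\rho)^\varepsilon(\bar q^{\,p}-q^p)^{1/p}\,\frac{dF}\phi.$$
Equality holds exactly when the floor binds and $i=i_P$.

Each equality policy has $x\ge c(1-F)$ for some $c>0$. Since $\varepsilon<1$, it finishes in finite time and attains its bound. Its capability equation is separable with positive speed while $F<1$, so the path is unique. The last statement rearranges $n\pi-\pi^pi_P>n-i_P$. ∎

*Proof of Proposition 5.* The argument is a lattice comparison in the manner of Topkis (1998). A best response keeps safety at the floor. It is therefore described by its capability path, extended by $F=1$ after completion. Set $\bar s(1)=s_0$.

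Let $J_m$ and $J_d$ be the services of a path under the milestone and dated floors, over a horizon that covers both completions. Then $J_d(F_d)\ge J_d(F_m)=J_m(F_m)$. Both policies have the safety schedule $\tilde s$, followed by $s_0$. This proves (a).

Let $F^+=\max\{F_m,F_d\}$ and $F^-=\min\{F_m,F_d\}$. At almost every date, the pairs $(F^\pm,\dot F^\pm)$ are $(F_m,\dot F_m)$ and $(F_d,\dot F_d)$ in some order. Under the dated floor, feasibility and the service flow depend only on $(t,F,\dot F)$. So both new paths are feasible there, and
$$J_d(F^+)+J_d(F^-)=J_d(F_m)+J_d(F_d).$$
Optimality of $F_d$ gives $J_d(F^+)\ge J_d(F_m)$.

Because $\bar s(F^+(t))\le\bar s(F_m(t))$, the path $F^+$ is also feasible under the milestone floor, where it leaves customers at least as much compute. Hence
$$J_m(F^+)\ge J_d(F^+)\ge J_d(F_m)=J_m(F_m)\ge J_m(F^+),$$
and all these values are equal. If $F_m$ is the unique best response, then $F^+=F_m$. If $\bar s$ is strictly decreasing, $F^+\ne F_m$ would make the first inequality strict. This proves (b).

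For (c), let $t(\zeta)$ be the date at which capability $\zeta$ arrives. Hazard accumulated by a date $t\le T_m$ is
$$\int_0^th(F(\tau))e^{-S(\tau)}d\tau+\int_0^{F(t)}k(\zeta)e^{-S(t(\zeta))}d\zeta.$$
The two policies share the increasing path $S$, and $h$ is nondecreasing. By (b), neither term is higher under $F_d$. If $\xi=1$ or $h\equiv0$, the same expression holds for all $t$ and tends to $H$. ∎

### B.5 Existence and the deadline

**Lemma B.1.** *If $y$ is concave, problem (3) has an optimum. If $\bar q>q(1)$, or if $\xi=0<h(1)$, then for each $B$ the deadline is strict throughout every optimum once $L$ is large enough.*

*Proof.* The reference is feasible, and $T\le t_0(1)+L$. Allow free disposal of research output, of services, and of learning in excess of $\sigma$. By concavity, the attainable $(\dot F,\dot S,\dot D,\lambda)$ then form a compact convex set, and Filippov's theorem gives an optimum. Give unused research compute to customers and undo the other disposal. This leaves $F$ unchanged and raises neither $H$ nor $D$.

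For the second part, it suffices to bound $T$ at optima independently of $L$. At every $t\le T$, (2) gives
$$n^\varepsilon t\,[\bar q-q(F(t))]\le D_0+B.$$
If $\bar q>q(1)$, this bounds $T$.

Now let $\bar q=q(1)$ and $\xi=0<h(1)$. The same inequality shows that $F(t)\to1$ as $t\to\infty$, uniformly over affordable policies unfinished at $t$. Suppose an optimum has $T\ge t+1$. Its hazard after $t$ is at least $h(F(t))e^{-S(t)-\sigma y(1)}$.

Switching at $t$ to the lab's path does not raise $D$. By (B.8), that path finishes within $\ell(t)$ months, where $\ell(t)\to0$. Its remaining hazard is at most
$$e^{-S(t)}\big[h(1)\ell(t)+(1-F(t))\max k\big].$$
Fix $t$, independently of $L$, so large that $\ell(t)\le1$ and this upper bound is below the preceding lower bound. For $L>t+1$ the switch meets the deadline, which contradicts optimality. So $T<t+1<L$. ∎
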